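# Can a Simple Confounder Mimic a Random Causal Effect? A Sharp Analysis of Common Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

The common entropy of two discrete variables is the least entropy of a latent variable that makes them conditionally independent. Kocaoglu et al. (2020) proposed it as a test for correlation without causation. They conjectured that a random causal effect forces the common entropy to be a constant fraction of $\min\{H(X),H(Y)\}$, whatever the distribution of the confounder.

We settle this conjecture by determining the common entropy up to a factor $1+o(1)$ as the smaller alphabet size $N$ grows, uniformly over all confounder distributions. The conjecture is true, with every fraction below one, when the confounder has $o(\ln N)$ states. In general it is true exactly when the $\ln N$ likeliest confounder states carry constant probability, so its unrestricted form is false. We also locate the confounder entropy at which the test stops working, up to an additive $o(1)$.

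## 1 INTRODUCTION

Two dependent variables $X$ and $Y$ may be linked by a causal effect, or only by a hidden common cause. Observational data alone cannot separate these explanations, because some latent variable $W$ always satisfies $X\perp Y\mid W$, for example $W=X$. One remedy is to assume that hidden causes are simple. This leads to the *common entropy* $G$, the least entropy of such a $W$ (Kumar et al., 2014). If $G$ exceeds the entropy allowed for a confounder, then confounding alone cannot explain the data.

Kocaoglu et al. (2020) built causal discovery algorithms on this observation. Their test is useful only if genuine causal effects typically have large common entropy. They proved the analogous statement for support size in place of entropy. For entropy, they proved a result for binary $X,Y$ in the limit of vanishing confounder entropy. For general alphabets they conjectured that $G$ is typically a constant fraction of $\min\{H(X),H(Y)\}$. To our knowledge, this has remained open even when there is no confounder. We therefore ask:

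> *How much entropy does a latent variable need to explain away a random causal effect?*

Let $N$ be the smaller alphabet size and let $L=\ln N$. Without a confounder, we show that the answer is $L-O(1)$. It is tempting to expect that a confounder $Z$ lowers this by at most $H(Z)$, since conditioning on $Z$ restores the unconfounded model. The loss can be exponentially larger. A confounder of entropy $2\ln L$ can reduce the common entropy to about $\frac43\sqrt L$.

Section 2 states the model and the conjecture. Section 3 relates simple latent variables to low-rank matrices lying below the probability table, and bounds the capacity of such matrices to fit its small entries. Section 4.1 proves the conjecture for confounders with few states, and Section 4.2 treats all confounders. Section 4.3 derives the identifiability threshold. Complete proofs follow in the supplementary material.

Our contributions are the following.

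- *Resolution.* We give a necessary and sufficient condition on the confounder for the conjecture to hold. We also find the best constant when the confounder has $\kappa L$ states.
- *Technical Contributions.* We prove matching upper and lower bounds on $G$, with no restriction on the confounder or on the ratio of the alphabet sizes. For a fixed number of confounder states, the lower bound tolerates estimation error and approximate conditional independence.
- *Identifiability.* We show that the test works up to confounder entropy $3\ln L-2\ln\ln L+2\ln(4/9)+o(1)$. Beyond this point, some random causal effects have an exact explanation by an admissible confounder.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data Distribution.** Let $X\in[m]$, $Y\in[n]$ and $Z\in[k]$, with $N=\min\{m,n\}\ge2$ and $L=\ln N$. Entropies are in nats. The confounder $Z$ has an arbitrary distribution $\pi$. In the *triangle model*,
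$$P(x,y)=\sum_{z}\pi_z\,P(x\mid z)\,P(y\mid x,z),$$
where the vectors $P(\cdot\mid z)$ and $P(\cdot\mid x,z)$ are independent and uniform on their simplices. The case $k=1$ is the *direct model* $X\to Y$. Statements about probability refer to this random choice of $P$.

We use the rescaled quantities
$$U_{xz}=mP(x\mid z),\qquad V_{xzy}=nP(y\mid x,z),\qquad w_{xz}=\pi_zU_{xz},$$
$$A_{xy}=mnP(x,y)=\sum_z w_{xz}V_{xzy},\qquad \mu_x=\sum_zw_{xz}.$$
For an $m\times n$ array $M$, let $\langle M\rangle$ be the average of its entries. A vector indexed by $x$ is treated as constant along rows. Row $x$ of $A$ has average $\mu_x$, and $\langle A\rangle=\langle\mu\rangle=1$. Matrix inequalities are entrywise. The letter $C$ denotes a universal constant that may change between occurrences.

**Common Entropy.** Define
$$G(P)=\inf\{H(W):W\text{ is discrete and }X\perp Y\mid W\}.$$
Taking $W=X$ or $W=Y$ gives $G(P)\le H_{\min}:=\min\{H(X),H(Y)\}$.

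**The Conjecture.** In this notation, Conjecture 1 of Kocaoglu et al. (2020) asserts the following for the direct and triangle models with arbitrary $\pi$. There are constants $\alpha,c>0$ such that
$$G(P)>\alpha H_{\min}\quad\text{with probability at least }1-N^{-c}.\tag{CE}$$

## 3 MEASURING THE UNEXPLAINED MASS

### 3.1 From Latent Variables to Low-Rank Matrices

Suppose $X\perp Y\mid W$, and order the probabilities of $W$ as $p_1\ge p_2\ge\cdots$. The first $r$ states contribute the matrix
$$B_{xy}=mn\sum_{i\le r}p_i\,P(x\mid W=i)\,P(y\mid W=i).$$
It has rank at most $r$ and satisfies $B\le A$. The mass it leaves unexplained is
$$T(r):=\sum_{i>r}p_i=\langle A-B\rangle .$$
Since $p_i\le1/i$,
$$H(W)\ge\sum_ip_i\ln i=\int_0^\infty T(\lfloor e^s\rfloor)\,ds.\tag{1}$$

A matrix below $A$ must be small wherever $A$ is small. A low-rank matrix cannot memorize these random locations, so it must be small almost everywhere. The next lemma makes this precise.

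**Lemma 1 (Capacity).** *Condition on $U$. Fix a set $\mathcal R\subseteq[m]$, thresholds $h_x,h'_x$, and an integer $1\le r\le N/2$. Suppose that $\Pr(A_{xy}\le h_x\mid U)\ge q>0$ for $x\in\mathcal R$. With conditional probability at least $1-e^{-N}$, the following holds for every real matrix $B$ of rank at most $r$. The set $S=\{(x,y):x\in\mathcal R,\ B_{xy}>h'_x\}$ satisfies*
$$\langle\mathbf 1_S\rangle\le\frac2q\left(\langle\mathbf 1_S\mathbf 1_{\{A\le h\}}\rangle+\frac{2r}{N}\ln\frac{120N}{r}\right).$$

### 3.2 The Deficit Function

Lemma 1 suggests that a matrix of rank $Ne^{-t}$ can rise only to about the $e^{-t}$-quantile of each row. The following function estimates the average distance from that quantile to the row mean.

**Definition 1 (Deficit).** Let $\xi$ be exponential with mean one. For $u\ge0$, put
$$\varphi(u)=u-\ln(1+u),\qquad\psi(u)=\mathbb E\,\varphi(u\xi).$$
The *deficit* of $\pi$ at level $t\ge0$ is
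$$D(t)=\inf_{\theta>0}\frac{t+\sum_z\psi(\theta\pi_z)}{\theta}.$$
We write $d(t)$ for the deficit when $k=1$. If $\pi$ is uniform on $k$ states, then $D(t)=d(t/k)$.

We also need the increasing functions
$$\chi(u)=\frac{u^2}{1+u},\qquad\rho(u)=\ln(1+u)-\frac u{1+u},$$
which satisfy $\chi=\varphi+\rho$.

**Lemma 2 (Properties of the Deficit).**

*(a) $D$ is concave and nondecreasing, and $D(0)=0$. For $t>0$, the infimum is attained at a unique $\theta_t$, and*
$$\sum_z\mathbb E\rho(\theta_t\pi_z\xi)=t,\qquad D(t)=\frac1{\theta_t}\sum_z\mathbb E\chi(\theta_t\pi_z\xi),\qquad\frac t{\theta_t}\le D(t)<1.$$

*(b) $D(t)\ge\|\pi\|_2/2$ for $t\ge1/2$.*

*(c) If a set $F$ of $K$ states has total probability $\sigma$, then*
$$\sigma\,d(t/K)\le D(t)\le\sigma+2\Big(t\sum_{z\notin F}\pi_z^2\Big)^{1/2}.$$
*The upper bound also holds when $F$ is empty.*

*(d) As $s\to0$, we have $\psi(s)\sim s^2$ and $d(s)\sim2\sqrt s$. As $s\to\infty$, we have $d(s)\to1$.*

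## 4 THE CONJECTURE HOLDS UNTIL THE CONFOUNDER SPREADS OUT

### 4.1 Warm-Up: Few Confounder States

Our first bound depends on the confounder only through $k$.

**Theorem 1 (Robust Lower Bound).** *For all $m,n,k,\pi$ and every $\delta\in[0,1]$, the following statements hold with probability at least $1-C/N$.*

*(a) $L-\ln5\le H_{\min}\le L$.*

*(b) Every distribution $P'$ on $[m]\times[n]$ within total variation distance $\delta$ of $P$ satisfies*
$$G(P')\ge\big(1-C\delta^{1/(8k)}\big)L-Ck.$$

Taking $\delta=0$ proves (CE) for every $\alpha<1$ and all large $N$ whenever $k=o(L)$. This includes the direct model and every fixed $k$, where $G(P)=H_{\min}-O(1)$.

**Remark 1.** The algorithm of Kocaoglu et al. (2020) accepts latent variables with small positive $I(X;Y\mid W)$. Theorem 1 covers this relaxation. If $I(X;Y\mid W)\le2\delta^2$, then Pinsker's inequality places the mixture $\sum_ip_iP(x\mid W=i)P(y\mid W=i)$ within distance $\delta$ of $P$. Hence $H(W)$ obeys the bound in (b). That bound also applies to any estimate of $P$ with error at most $\delta$.

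### 4.2 Results for General Confounders

Define the deterministic quantity
$$\Phi=\int_0^LD(t)\,dt+D(L)\ln\frac1{D(L)}.$$

**Theorem 2 (Common Entropy Formula).** *For every $\varepsilon>0$ there are $c,N_0>0$ with the following property. For all $m,n$ with $N\ge N_0$, all $k$ and all $\pi$, with probability at least $1-N^{-c}$,*
$$(1-\varepsilon)\Phi\le G(P)\le(1+\varepsilon)\Phi.$$

The proof constructs a nearly optimal latent variable in layers. One state explains all but about $D(L)$ of the mass, and the second term of $\Phi$ pays for recording whether that state occurred. About $Ne^{-t}$ states explain all but $D(t)$ of the mass. Summing over these scales gives the integral.

The formula settles the conjecture. Let $\tau$ be the total probability of the $\lceil L\rceil$ likeliest states of $Z$, with $\tau=1$ if there are fewer states. Define
$$\alpha(\kappa)=\int_0^1d(s/\kappa)\,ds,\qquad\alpha(0)=1,\quad\alpha(\infty)=0.$$

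**Theorem 3 (Resolution of the Conjecture).**

*(a) There are universal $c,N_0>0$ such that, for $N\ge N_0$ and every $\pi$, with probability at least $1-N^{-c}$,*
$$\frac\tau5<\frac{G(P)}{H_{\min}}\le4\sqrt\tau+\frac1L.$$
*Thus, along any sequence of models with $N\to\infty$, (CE) eventually holds for some $\alpha,c>0$ if and only if $\liminf\tau>0$.*

*(b) Suppose $N\to\infty$ and $k/L\to\kappa\in[0,\infty]$. For uniform $\pi$, the ratio $G(P)/H_{\min}$ converges in probability to $\alpha(\kappa)$. For any $\pi$ on $k$ states, (CE) eventually holds with every positive $\alpha<\alpha(\kappa)$.*

**Remark 2.** Some restriction on the confounder is to be expected, since $P$ approaches the uniform distribution when $\pi$ is uniform and $k\to\infty$ with $m,n$ fixed. Theorem 3 shows how early the failure begins: $k=\omega(\ln N)$ states suffice. In contrast, the least *number of states* of $W$ equals $N$ almost surely (Kocaoglu et al., 2020).

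### 4.3 The Identifiability Threshold

Suppose confounders are known to have entropy at most $b$. The common entropy test reports pure confounding when $G(P)\le b$, so it is correct on every purely confounded model. We now determine when it also recognizes the triangle model. Put
$$b^*=3\ln L-2\ln\ln L+2\ln\tfrac49 .$$

**Theorem 4 (Sharp Threshold).** *For every $\gamma>0$ there are $c,N_0>0$ such that the following statements hold for $N\ge N_0$.*

*(a) If $H(\pi)\le b^*-\gamma$, then $G(P)>b^*$ with probability at least $1-N^{-c}$.*

*(b) If $\pi$ is uniform on $\lfloor e^{b^*+\gamma}\rfloor$ states, then $G(P)<b^*$ with probability at least $1-N^{-c}$.*

**Remark 3.** For $b\le b^*-\gamma$, the test succeeds for every admissible $\pi$. For $b\ge b^*+\gamma$, the model in (b) is admissible, and its observed distribution typically *equals* that of an admissible model with no causal effect. Every test that is correct on all purely confounded models then fails on this triangle model.

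## 5 RELATED WORKS

**Entropy in Causal Discovery.** The closest work is Kocaoglu et al. (2020), from which we take the model, the test and the conjecture. A separate line of work infers causal direction from the entropy of exogenous noise (Kocaoglu et al., 2017; Compton et al., 2020). It leads to minimum-entropy coupling, which is a different optimization problem.

**Theory for Common Information.** Kumar et al. (2014) introduced common entropy as an exact counterpart of the common information of Wyner (1975), and computed it for binary variables. Yu and Tan (2020) study its amortized version. Li and El Gamal (2017) obtain upper bounds for continuous distributions by dyadic decomposition. Our upper bound shares their idea of filling a distribution with product pieces at successive scales. Bruno and Vaccaro (2026) prove that common entropy is NP-hard to compute, whereas we determine its typical value.

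**Capacity of Low-Rank Matrices.** Srebro et al. (2004) used the sign-pattern bound of Warren (1968) to prove generalization bounds for matrix completion. Lemma 1 applies their counting method to the small entries of a probability table. Our quantile estimates use the Chernoff bound and Cramér's change of measure. The separation of large and small weights in Lemma 2(c) parallels Montgomery-Smith (1990).

## 6 FUTURE WORK

We have determined the common entropy of the random triangle model to first order, and with it the exact scope of the conjecture. The results are asymptotic and our constants are not optimized, so calibrating the test for small alphabets requires finer estimates. It would also be useful to find the sharp tradeoff between $H(W)$ and $I(X;Y\mid W)$, for which Theorem 1 gives only a lower bound.

---

# Supplementary Material

Section A collects standard tools and proves the lemmas of Section 3. Sections B–E prove Theorems 1–4 in order.

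## A Tools and Proofs of Lemmas 1 and 2

**Negative Association.** We use the following results of Joag-Dev and Proschan (1983). The coordinates of a uniform point in a simplex are negatively associated. This property is preserved by independent unions and by taking nondecreasing functions of disjoint sets of coordinates. Negatively associated variables have nonpositive covariances, and satisfy $\mathbb E\prod_if_i\le\prod_i\mathbb Ef_i$ for nonnegative nondecreasing functions $f_i$ of distinct variables.

In particular, the entries of $A$ are negatively associated given $U$. Also, if $f_x=f(U_{x1},\dots,U_{xk})$ with $f$ nondecreasing, then Chebyshev's inequality gives
$$\Pr\big(|\langle f\rangle-\mathbb Ef_1|>a\big)\le\frac{\mathbb Ef_1^2}{a^2N}.\tag{2}$$

**Simplex Coordinates.** The product of $U_{xz}$ and an independent $\mathrm{Gamma}(m,1)/m$ variable is exponential with mean one. The same holds for $V_{xzy}$ with $n$ in place of $m$. By Jensen's inequality,
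$$\mathbb Ef(U_{xz})\le\mathbb Ef(\xi),\qquad\mathbb Ef(V_{xzy})\le\mathbb Ef(\xi)\qquad\text{for convex }f.\tag{3}$$
Both variables therefore have mean $1$, variance at most $1$, and fourth moment at most $24$.

For $m\ge3$, the inequality $\ln(1-v)\le-v-v^2/2$ bounds the density of $U_{xz}$ on $[0,m]$ by
$$(1-1/m)(1-u/m)^{m-2}\le e^{2/(m-2)}e^{-u}.\tag{4}$$
Hence $U_{xz}$ is within total variation distance $2/(m-2)$ of $\xi$.

**Sign Patterns.** If $M\ge v$, then $M$ real polynomials of degree at most $2$ in $v$ variables realize at most $(16eM/v)^v$ patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).

**Scalar Inequalities.** The functions $\varphi$ and $\chi$ are convex, with $u\varphi'(u)=\chi(u)$. Also $u\rho'(u)=(u/(1+u))^2$. Integration gives
$$\frac{u^2}{2(1+u)}\le\varphi(u)\le\min\Big\{u,\frac{u^2}2\Big\},\qquad\frac12\Big(\frac u{1+u}\Big)^2\le\rho(u)\le\frac{u^2}2.\tag{5}$$
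Directly from its formula, $\chi(\lambda u)\le\max\{\lambda,\lambda^2\}\chi(u)$ for $\lambda\ge0$. The same inequality holds for $\varphi(u)=\int_0^1\chi(uv)\,dv/v$. Thus, for $f\in\{\varphi,\chi\}$ and $a\ge0$,
$$\max\big\{\|f(aU_{xz})\|_{L^2},\ \|f(a\xi)\|_{L^2}\big\}\le Cf(a)\le C\,\mathbb Ef(a\xi).\tag{6}$$

### A.1 Proof of Lemma 1

Write $B$ as the product of an $m\times r$ matrix and an $r\times n$ matrix. The $mn$ quantities $B_{xy}-h'_x$ are quadratic polynomials in $r(m+n)\le mn$ variables. Since $mn/(m+n)\le N$, the family $\mathcal S$ of possible sets $S$ satisfies
$$\ln|\mathcal S|+N\le r(m+n)\ln(16eN/r)+N\le r(m+n)\ln(120N/r)=:\Lambda .$$
This family does not depend on $V$.

For fixed $S\in\mathcal S$, let $\nu(S)$ count its entries with $A_{xy}\le h_x$. Negative association gives
$$\mathbb E[e^{-\nu(S)}\mid U]\le\big(1-q(1-1/e)\big)^{|S|}\le e^{-q|S|/2}.$$
By Markov's inequality, $\nu(S)<q|S|/2-\Lambda$ has conditional probability at most $e^{-\Lambda}$. By a union bound, with probability at least $1-e^{-N}$, every $S\in\mathcal S$ satisfies $|S|\le2(\nu(S)+\Lambda)/q$. Divide by $mn$ and use $(m+n)/(mn)\le2/N$. ∎

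### A.2 Proof of Lemma 2

(a) The function $D$ is an infimum of increasing affine functions, so it is concave and nondecreasing. By (5), $0\le\psi(u)\le\min\{u,u^2\}$, which gives $D(0)=0$.

The derivative of the objective in $\theta$ is
$$\theta^{-2}\Big(\sum_z\mathbb E\rho(\theta\pi_z\xi)-t\Big).$$
The sum increases continuously and strictly from $0$ to $\infty$. This gives $\theta_t$ and the first identity. The second identity follows from $\chi=\varphi+\rho$. The two inequalities follow from $\psi\ge0$ and $\chi(u)<u$ for $u>0$.

(b) Put $v=\theta\|\pi\|_2$. Jensen's inequality and (5) give $\sum_z\psi(\theta\pi_z)\ge v^2/(2(1+v))$. For $t\ge1/2$, the objective is therefore at least
$$\frac{\|\pi\|_2}2\Big(\frac1v+\frac v{1+v}\Big)\ge\frac{\|\pi\|_2}2.$$

(c) Convexity gives $\sum_{z\in F}\psi(\theta\pi_z)\ge K\psi(\theta\sigma/K)$. Substituting $v=\theta\sigma/K$ proves the lower bound. For the upper bound, use $\psi(u)\le u$ on $F$ and $\psi(u)\le u^2$ elsewhere, then optimize over $\theta$.

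(d) As $v\to0$, dominated convergence gives $\psi(v)\sim v^2$, $\mathbb E\rho(v\xi)\sim v^2$ and $\mathbb E\chi(v\xi)\sim2v^2$. As $v\to\infty$, it gives $\mathbb E\chi(v\xi)/v\to1$. Apply (a) with $k=1$. ∎

## B Proof of Theorem 1

**Step 1: Second moment.** Convexity gives $\langle A^2\rangle\le\sum_z\pi_zQ_z$, where
$$Q_z=\frac1m\sum_xU_{xz}^2\Big(\frac1n\sum_yV_{xzy}^2\Big).$$
The expressions in parentheses are independent of one another and of $U$. Hence the $m$ summands have nonpositive covariances. By (3), $\mathbb EQ_z\le4$ and $\operatorname{Var}Q_z\le24^2/m$. The $Q_z$ are independent, so $\langle A^2\rangle\le5$ with probability at least $1-C/N$.

On this event,
$$H(X)\ge-\ln\sum_xP(x)^2=\ln m-\ln\langle\mu^2\rangle\ge\ln m-\ln5.$$
Likewise $H(Y)\ge\ln n-\ln5$. This proves (a).

**Step 2: Mass of a low-rank matrix.** Let $A'=mnP'$, so that $\langle(A'-A)_+\rangle\le\delta$. For $1\le r\le N$, put
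$$v=\max\{r/N,\delta\},\qquad\beta=4v^{1/(2k+2)}.$$
We claim that, simultaneously for all such $P'$, every $B\le A'$ of rank at most $r$ satisfies
$$\langle B\rangle\le Cv^{1/(8k)}.\tag{7}$$
If $\beta\ge1$, this follows from $\langle B\rangle\le1\le\beta$.

Otherwise $r\le N/2$, and
$$\Pr(V_{xzy}\le\beta)=1-(1-\beta/n)^{n-1}\ge1-e^{-\beta/2}\ge\beta/4.$$
We may therefore apply Lemma 1 with
$$\mathcal R=[m],\qquad h_x=\beta\mu_x,\qquad h'_x=h_x+\beta,\qquad q=(\beta/4)^k.$$
On $S\cap\{A\le h\}$ we have $A'-A>\beta$, so this set has density at most $\delta/\beta$. Since $q\beta=4\sqrt v$,
$$\langle\mathbf 1_S\rangle\le\frac2q\Big(\frac v\beta+2v\ln\frac{120}v\Big)\le Cv^{1/4}.$$
Now $B\le h'$ outside $S$, and $B\le A'$ on $S$. Cauchy–Schwarz gives
$$\langle B\rangle\le2\beta+\sqrt{5\langle\mathbf 1_S\rangle}+\delta\le Cv^{1/(8k)}.$$
This proves (7). The union bound over $r$ costs at most $Ne^{-N}\le C/N$.

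**Step 3: Entropy.** Apply (1) and (7) to any latent variable for $P'$:
$$H(W)\ge\int_0^L\Big(1-C\delta^{1/(8k)}-Ce^{(s-L)/(8k)}\Big)ds\ge\big(1-C\delta^{1/(8k)}\big)L-8Ck.\qquad∎$$

## C Proof of Theorem 2

Fix an integer $J\ge20$ and put $\eta=1/J$. In this section, "with high probability" means with probability at least $1-N^{-c}$ for $N\ge N_0$, where $c$ and $N_0$ depend only on $J$. All $o(1)$ terms are uniform in $m,n,k,\pi$ as $N\to\infty$.

We use two lemmas, proved in Sections C.1 and C.2.

**Lemma 3.** *Fix $t\in[\eta L,(1-3\eta)L]$. With high probability, every $B\le A$ of rank at most $2N^{1-3\eta}e^{-t}$ satisfies*
$$\langle A-B\rangle\ge(1-3\eta)D(t).$$

**Lemma 4.** *Put $t_j=(1+\eta-j\eta)L$. With high probability, $A=\sum_{j=0}^JB^{(j)}$, where $B^{(j)}$ is a sum of at most $\lceil N^{j\eta}\rceil$ nonnegative rank-one matrices, and*
$$T_j:=\sum_{i>j}\langle B^{(i)}\rangle\le(1+\eta)D(t_j)+\eta D(L)\qquad(0\le j<J).$$

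Write $D_*=D(L)$ and $\Phi_0=\int_0^LD(t)\,dt$. Concavity gives
$$LD_*/2\le\Phi_0\le LD_*.\tag{8}$$
It also gives $D(\lambda L)\ge\lambda D_*$ for $0\le\lambda\le1$, with the reverse inequality for $\lambda\ge1$.

**Lower bound.** Assume the conclusion of Lemma 3 at $t=j\eta L$ for $1\le j\le J-3$. Take any $W$ as in Section 3.1. For $i\ge2$ we have $p_i\le T(1)/(i-1)$, so
$$H(W)\ge T(1)\ln\frac1{T(1)}+\int_0^\infty T(\lfloor e^s\rfloor+1)\,ds.\tag{9}$$
Since $\lfloor e^s\rfloor+1\le2e^s$, the integrand is at least $(1-3\eta)D(j\eta L)$ whenever $s\le(J-3-j)\eta L$. By (8), the integral is at least
$$(1-3\eta)\,\eta L\sum_{j=1}^{J-4}D(j\eta L)\ge(1-3\eta)\int_0^{(1-4\eta)L}D(t)\,dt\ge(1-11\eta)\Phi_0.$$
The case $j=J-3$ also gives $T(1)\ge(1-6\eta)D_*$. We account for the second term of $\Phi$ in three cases.

- If $T(1)\le1/e$, monotonicity of $u\ln(1/u)$ on $[0,1/e]$ shows that the first term of (9) is at least $(1-6\eta)D_*\ln(1/D_*)$.
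- If $D_*\ge L^{-2}$, then $D_*\ln(1/D_*)=o(\Phi_0)$ by (8).
- If neither holds, then $\Phi=o(1)$, whereas $H(W)\ge\ln(1/p_1)\ge T(1)>1/e$.

In every case, $H(W)\ge(1-12\eta)\Phi$ for large $N$.

**Upper bound.** Let $W$ index the rank-one matrices in Lemma 4. Each becomes a product distribution after normalization, so $X\perp Y\mid W$.

The layer index has entropy at most $T_0\ln(e/T_0)+T_0\ln J$. Layer $0$ has at most one state. Given layer $j\ge1$, the entropy of $W$ is at most $j\eta L+\ln2$. Hence
$$H(W)\le T_0\ln\frac e{T_0}+T_0\ln(2J)+\eta L\sum_{j=0}^{J-1}T_j.$$
We have $T_0\le\min\{1,(1+4\eta)D_*\}$. Considering $T_0\le D_*$ and $T_0>D_*$ separately gives
$$T_0\ln(e/T_0)\le(1+4\eta)D_*\ln(e/D_*).$$
Moreover, by (8),
$$\eta L\sum_{j=0}^{J-1}T_j\le(1+\eta)\int_0^{(1+2\eta)L}D(t)\,dt+\eta LD_*\le(1+C\eta)\Phi_0.$$
Since $D_*\ln(2eJ)=o(\Phi_0)$, we conclude that $H(W)\le(1+C\eta)\Phi$. Choosing $J$ large in terms of $\varepsilon$ proves the theorem. ∎

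### C.1 Proof of Lemma 3

Write $D=D(t)$, $\theta=\theta_t$ and $a_z=\theta\pi_z$. Define
$$\Delta_x=\frac1\theta\sum_z\chi(a_zU_{xz}),\qquad R_x=\sum_z\rho(a_zU_{xz}),$$
$$\mathcal R=\{x:R_x\le(1+\eta)t\},\qquad h_x=\mu_x-\Delta_x+\eta D.$$

**Step 1: The rows in $\mathcal R$ carry nearly all the deficit.** Minkowski's inequality, (6) and Lemma 2(a) give $\|\Delta_x\|_{L^2}\le CD$.

Couple $U_{xz}$ and $\xi$ so that they differ with probability at most $2/(m-2)$. Cauchy–Schwarz and (6) give
$$\mathbb E\chi(a_zU_{xz})\ge(1-C/\sqrt m)\,\mathbb E\chi(a_z\xi).$$
Thus $\mathbb E\Delta_x\ge(1-o(1))D$.

By (4) and Lemma 2(a), $\mathbb ER_x\le e^{2/(m-2)}t$. The identity $u\rho'(u)=(u/(1+u))^2$ gives
$$|\rho(a\xi)-\rho(a)|\le|\ln\xi|\max\{1,\xi^2\}\Big(\frac a{1+a}\Big)^2.$$
Using (4), (5) and $\Pr(\xi\ge1)=1/e$, we obtain
$$\operatorname{Var}\rho(aU_{xz})\le C\Big(\frac a{1+a}\Big)^4\le C\rho(a)\le C\,\mathbb E\rho(a\xi).$$
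Independence over $z$ now gives $\operatorname{Var}R_x\le Ct$. Hence $\Pr(x\notin\mathcal R)\le C/(\eta^2t)=o(1)$. By Cauchy–Schwarz, $\mathbb E[\Delta_x\mathbf 1_{x\notin\mathcal R}]=o(D)$.

Both $\Delta_x$ and $\Delta_x\mathbf 1_{x\notin\mathcal R}$ are nondecreasing functions of row $x$ of $U$. Applying (2) to each shows that, with high probability,
$$\langle\Delta\,\mathbf 1_{\mathcal R}\rangle\ge(1-\eta)D.\tag{10}$$

**Step 2: Small entries are frequent enough.** Let $V_0$ have the law of one $V_{xzy}$, and put $\bar V=V_0/n\sim\mathrm{Beta}(1,n-1)$. For $0<s\le1$, comparing densities gives
$$\mathrm{KL}(sV_0\,\|\,V_0)=-\ln s+g(s),\qquad g(s)=(n-2)\,\mathbb E\ln\frac{1-\bar V}{1-s\bar V}.$$
Here $g(1)=0$, and for $n\ge4$ the beta integrals give
$$g'(1)=(n-2)\,\mathbb E\frac{\bar V}{1-\bar V}=1,\qquad g''(s)\le(n-2)\,\mathbb E\frac{\bar V^2}{(1-\bar V)^2}=\frac2{n-3}.$$
For $s=1/(1+u)$, Taylor's theorem and (5) imply
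$$\mathrm{KL}(sV_0\,\|\,V_0)\le-\ln s-(1-s)+\frac{(1-s)^2}{n-3}\le\Big(1+\frac2{n-3}\Big)\rho(u).\tag{11}$$

Condition on $U$, and fix $x\in\mathcal R$ and $y$. Let $\mathbb Q$ be the law obtained by multiplying each $V_{xzy}$ by $s_z=1/(1+\theta w_{xz})$. Under $\mathbb Q$, the entry $A_{xy}$ has mean $\mu_x-\Delta_x$. Its variance is at most
$$\sum_zw_{xz}^2s_z^2=\frac1{\theta^2}\sum_z(1-s_z)^2\le\frac{2R_x}{\theta^2}\le\frac{4D^2}t,$$
where the last step uses $1/\theta\le D/t$. Thus $E=\{A_{xy}\le h_x\}$ satisfies $\mathbb Q(E)\ge1-4/(\eta^2t)$.

Data processing for relative entropy and (11) give
$$\mathbb Q(E)\ln\frac1{\Pr(E\mid U)}-\ln2\le\Big(1+\frac2{n-3}\Big)(1+\eta)t.$$
For large $N$, it follows that
$$\Pr(E\mid U)\ge e^{-(1+2\eta)t}\ge e^{-t}N^{-2\eta}.$$

**Step 3: Apply the capacity bound.** Use Lemma 1 with $h'=h$, $q=e^{-t}N^{-2\eta}$ and $r=\lfloor2N^{1-3\eta}e^{-t}\rfloor$. For large $N$, this $r$ lies in $[2,N/2]$. If $B\le A$, then $S\cap\{A\le h\}$ is empty, so
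$$\langle\mathbf 1_S\rangle\le8N^{-\eta}\ln(120N).$$
By (3), Step 1 and Lemma 2(b),
$$\mathbb E(A_{xy}-h_x)^2\le2\|\pi\|_2^2+\mathbb E(\Delta_x-\eta D)^2\le CD^2.$$
Markov's inequality gives $\langle(A-h)^2\rangle\le N^{\eta/2}D^2$ with high probability. Cauchy–Schwarz then gives $\langle\mathbf 1_S|A-h|\rangle\le\eta D$, simultaneously for all the matrices under consideration.

Finally, $A-B\ge0$ everywhere, and $A-B\ge A-h$ on $(\mathcal R\times[n])\setminus S$. Row $x$ of $A-h$ has average $\Delta_x-\eta D$. By (10),
$$\langle A-B\rangle\ge\langle(\Delta-\eta D)\mathbf 1_{\mathcal R}\rangle-\langle\mathbf 1_S|A-h|\rangle\ge(1-3\eta)D.\qquad∎$$

### C.2 Proof of Lemma 4

**Step 1: Heights of the layers.** For $0\le j<J$, abbreviate $\theta_{t_j}$ to $\theta_j$, and put
$$\lambda_{xj}=\frac{\sum_z\ln(1+\theta_jw_{xz})-t_j}{\theta_j},\qquad\ell_{xj}=\max\{0,\lambda_{x0},\dots,\lambda_{xj}\}.$$
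Then $0\le\ell_{x0}\le\dots\le\ell_{x,J-1}\le\mu_x$.

By (3), $\mathbb E[e^{-\theta_jA_{xy}}\mid U]\le\prod_z(1+\theta_jw_{xz})^{-1}$. Since $t_j$ decreases in $j$, the Chernoff bound gives, for $u\ge0$,
$$\Pr(A_{xy}<\lambda_{xj}-u\mid U)\le e^{-t_j-\theta_ju},\qquad\Pr(A_{xy}<\ell_{xj}\mid U)\le e^{-t_j}.\tag{12}$$

The variable
$$\mu_x-\lambda_{xj}=\frac{t_j+\sum_z\varphi(\theta_j\pi_zU_{xz})}{\theta_j}$$
is nondecreasing in row $x$ of $U$. Its mean is at most $D(t_j)$ by (3), and its $L^2$ norm is at most $CD(t_j)$ by (6). Thus $\mathbb E(\mu_x-\ell_{xj})\le D(t_j)$. By (2), with high probability,
$$\langle\mu-\ell_{\cdot j}\rangle\le(1+\eta)D(t_j)\qquad(0\le j<J).\tag{13}$$

**Step 2: The decomposition.** At level $j$, partition the smaller alphabet into $\lceil N^{j\eta}\rceil$ cells of size at most $2N^{1-j\eta}$. For each cell $F$, the *segments* are the sets $F\times\{y\}$ if $m\le n$, and the sets $\{x\}\times F$ otherwise. Let $\Sigma_j(x,y)$ be the level-$j$ segment containing $(x,y)$. Call it *clear* if $A_{x'y'}\ge\ell_{x'j}$ at all of its entries.

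Define
$$B^{(0)}_{xy}=\ell_{x0}\min_{(x',y')\in\Sigma_0(x,y)}\min\Big\{1,\frac{A_{x'y'}}{\ell_{x'0}}\Big\},$$
where a ratio with denominator zero is read as $1$. For $1\le j<J$, define
$$B^{(j)}_{xy}=(\ell_{xj}-\ell_{x,j-1})\,\mathbf 1\{\Sigma_j(x,y)\text{ is clear}\}.$$
On the rows or columns of any one cell, each of these matrices is a nonnegative function of $x$ times a nonnegative function of $y$. Each layer therefore has the required form.

The sum of these layers is at most $A$. Indeed, if $j\ge1$ is the highest level whose segment through $(x,y)$ is clear, then the sum at $(x,y)$ is at most $\ell_{xj}\le A_{xy}$. If there is no such level, the sum equals $B^{(0)}_{xy}\le A_{xy}$.

Let $B^{(J)}$ be the nonnegative remainder. Splitting it into rows or columns writes it as a sum of at most $N$ nonnegative rank-one matrices.

**Step 3: The lost mass.** Put
$$\Lambda_0=\langle\ell_{\cdot0}-B^{(0)}\rangle,\qquad\Lambda_1=\sum_{j=1}^{J-1}\langle\ell_{\cdot j}-\ell_{\cdot,j-1}-B^{(j)}\rangle.$$
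Every term is nonnegative, so
$$T_j\le\langle\mu-\ell_{\cdot j}\rangle+\Lambda_0+\Lambda_1.\tag{14}$$
By (12), a segment fails to be clear with conditional probability at most $2N^{1-j\eta}e^{-t_j}=2N^{-\eta}$. Therefore
$$\mathbb E\Lambda_1\le2N^{-\eta}\,\mathbb E(\mu_x-\ell_{x0})\le2N^{-\eta}D(t_0).$$

For $\Lambda_0$, integrating the first bound in (12) gives
$$\mathbb E\big[(1-A_{xy}/\ell_{x0})_+\mid U\big]\le e^{-t_0}\zeta_x,\qquad\zeta_x=\min\Big\{1,\frac1{\theta_0\ell_{x0}}\Big\},$$
with $\zeta_x=1$ when $\ell_{x0}=0$. We bound the largest relative shortfall on a segment by the sum over its $N$ entries.

If $n<m$, the segments are rows, and
$$\mathbb E\Lambda_0\le N^{-\eta}\,\mathbb E[\ell_{x0}\zeta_x]\le N^{-\eta}/\theta_0.$$
If $m\le n$, the segments are columns. Using $\langle\ell_{\cdot0}\rangle\le1$,
$$\mathbb E\Lambda_0\le N^{-\eta}\,\mathbb E\zeta_x\le N^{-\eta}\big(2/\theta_0+\Pr(\ell_{x0}<1/2)\big).$$
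Lemma 2 gives $1/\theta_0\le D(t_0)$ and
$$\Pr(\ell_{x0}<1/2)\le2\,\mathbb E|1-\mu_x|+2\,\mathbb E(\mu_x-\ell_{x0})\le2\|\pi\|_2+2D(t_0)\le6D(t_0).$$

In both cases,
$$\mathbb E(\Lambda_0+\Lambda_1)\le10N^{-\eta}D(t_0)\le20N^{-\eta}D(L).$$
By Markov's inequality, $\Lambda_0+\Lambda_1\le\eta D(L)$ with high probability. Combining this with (13) and (14) proves the lemma. ∎

## D Proof of Theorem 3

(a) Let $F$ contain the $K=\lceil L\rceil$ likeliest states, adding states of probability zero if necessary. Every state outside $F$ has probability at most $\tau/K$, so $\sum_{z\notin F}\pi_z^2\le\tau/K$. For large $N$, Lemma 2(b) gives $d(L/K)\ge1/2$. By Lemma 2(c),
$$\tau/2\le D(L)\le\tau+2\sqrt\tau\le3\sqrt\tau.$$
Together with (8), this gives
$$\tau L/4\le\Phi\le3\sqrt\tau\,L+1/e.$$
Now apply Theorem 2 with $\varepsilon=0.1$, and use $0.9L\le H_{\min}\le L$ from Theorem 1(a).

(b) By Lemma 2(c), every $\pi$ on $k$ states satisfies
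$$\frac\Phi L\ge\int_0^1d(sL/k)\,ds.$$
For uniform $\pi$, the two sides differ by at most $1/(eL)$. The integral converges to $\alpha(\kappa)$ by dominated convergence, with Lemma 2(d) covering $\kappa\in\{0,\infty\}$. Theorems 1(a) and 2 give both conclusions. ∎

## E Proof of Theorem 4

The definition of $b^*$ gives
$$\tfrac43L^{3/2}e^{-b^*/2}=3\ln L=(1+o(1))\,b^*.\tag{15}$$

(a) Call a state *heavy* if $\pi_z>L^{-2}$, and *light* otherwise. Let $\sigma$ be the total probability of the heavy states. There are at most $\sigma L^2$ of them.

First suppose $\sigma\ge L^{-1/2}$. For large $N$, Lemma 2(c,d) gives
$$D(L)\ge\sigma\,d\Big(\frac1{\sigma L}\Big)\ge\sqrt{\sigma/L}\ge L^{-3/4}.$$
By (8), $\Phi\ge L^{1/4}/2\gg b^*$, and the claim follows from Theorem 2.

Now suppose $\sigma<L^{-1/2}$. Jensen's inequality and $\sigma b^*=o(1)$ give, for large $N$,
$$\sum_{z\text{ light}}\pi_z^2\ge(1-\sigma)\exp\Big(-\frac{H(\pi)}{1-\sigma}\Big)\ge Q:=e^{-b^*+\gamma/2}.$$
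Put $\bar\theta=L^2/\sqrt{\ln L}$, and let $0\le t\le L$. We bound the objective defining $D(t)$ in two ranges of $\theta$.

- For $\theta\le\bar\theta$, every light state has $\theta\pi_z\le1/\sqrt{\ln L}$. Since $\psi(u)\sim u^2$, the objective is at least
$$t/\theta+(1-o(1))\,\theta Q\ge(2-o(1))\sqrt{tQ}.$$
- For $\theta>\bar\theta$, convexity makes $\psi(u)/u$ nondecreasing, so the objective is at least $(1-o(1))\bar\theta Q$. This exceeds $2\sqrt{LQ}$ for large $N$, because $\bar\theta\sqrt{Q/L}\ge\sqrt{\ln L}$.

Hence $D(t)\ge(2-o(1))\sqrt{tQ}$ uniformly on $[0,L]$. By (15),
$$\Phi\ge\big(\tfrac43-o(1)\big)L^{3/2}\sqrt Q=\big(e^{\gamma/4}-o(1)\big)b^*.$$
Apply Theorem 2 with $\varepsilon$ small in terms of $\gamma$.

(b) Lemma 2(c) with $F$ empty gives $D(t)\le2\sqrt{t/k}$. For $k=\lfloor e^{b^*+\gamma}\rfloor$, (15) yields
$$\Phi\le\frac{4L^{3/2}}{3\sqrt k}+\frac1e=\big(e^{-\gamma/2}+o(1)\big)b^*.$$
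Apply Theorem 2 with $\varepsilon$ small in terms of $\gamma$. ∎
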